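\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\begin{document}
\title{FDML Revisited: A Single Telescoping Sum for Asynchronous SGD on Distributed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In feature distributed machine learning (FDML), each party trains one block of a joint model from its own stale view of the other blocks. Hu, Niu, Yang and Zhou proved that this asynchronous stochastic gradient descent (SGD) has average regret $O(1/\sqrt T)$ for smooth convex losses, bounded iterates and bounded staleness. Their proof splits the regret into three sums and estimates each by a different method. We give a shorter, self-contained proof under the same assumptions. The regret of every iteration is bounded by the increment of one potential, with no remainder, so the result follows by telescoping. There is no double sum over past learning rates, no separate initial phase, and no case distinction on the sign of a lag. The proof also lowers the dependence on the number $m$ of parties from $m^{3/2}$ to $m$ and removes the term that is quadratic in the staleness.
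\end{abstract}

\maketitle

\section{Introduction}

Organizations that serve the same users often record different facts about them, and may be unable to pool these records. The FDML system of Hu et al.~\cite{hu} lets them train a joint model while exchanging only local predictions. The parties run at different speeds, so each one evaluates its partial gradient at a different mixture of older and newer parameters. The main theoretical result of \cite{hu}, its Proposition~1, states that the regret nevertheless decays at the rate $O(1/\sqrt T)$ of synchronous SGD.

The proof in \cite{hu} first derives a three-term identity and sums it over the whole run. It bounds the squared gradients by an integral and the distances to the optimum by summation by parts. It reduces the staleness to a double sum of learning rates, whose initial part is treated separately. How much of this accounting is needed? We look for a proof with the following properties:
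\begin{itemize}
\item It covers every sample order, every learning rate constant, and all bounded lags, including negative ones.
\item It relies on no earlier regret bound or lemma.
\item It settles each iteration on its own and leaves no error series to estimate.
\end{itemize}

We obtain such a proof by measuring time as $\sqrt t$. On this clock the iterates move at bounded speed, which controls a stale read in one line, whatever the iteration and the sign of the lag. On the same clock, all errors accrue at a bounded rate. They are therefore paid for by the growth of the potential
\[
\Phi_t=\sqrt t\,\Big(K-\tfrac12\|x_t-x_*\|^2\Big)
\]
once the constant $K$ is large enough. A single comparison with $\Phi_{t+1}-\Phi_t$ replaces all three summation arguments.

\section{Related Work}

{\bf Regret with Delayed Updates.}
Bounding regret through the squared distance to a comparator follows Zinkevich~\cite{zinkevich}. Langford et al.~\cite{langford} added a third sum to account for delay. Their proof already has the separate initial phase and the resulting term quadratic in the delay. Ho et al.~\cite{ho} carried this scheme to stale synchronous data-parallel training, and Hu et al.~\cite{hu} to distributed features. The last is the closest work, and the only published proof of the FDML result that we know. We share with it the expansion of the squared distance and the use of smoothness to compare stale and current gradients. One could abbreviate that proof by quoting Zinkevich's theorem for linearized losses, but this moves two of the sums into the citation and leaves the staleness sum to be bounded.

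{\bf Staleness as a Perturbation.}
The idea that a bounded delay causes an error proportional to the learning rate is classical~\cite{tba}, as is the study of gradient methods with errors of that size~\cite{bt}. It also underlies perturbed iterate analysis~\cite{mania} and elastic consistency~\cite{nadiradze}. For distributed features, Chen et al.~\cite{chen} treat nonconvex and strongly convex objectives under random sampling, using a Lyapunov function that stores a window of past steps. For data-parallel convex problems, Zheng et al.~\cite{zheng} allow unbounded random delays and obtain expected error $O(\log T/\sqrt T)$. These two results concern different algorithms and do not bound the regret of an arbitrary sample sequence.

{\bf Potential Functions.}
Bansal and Gupta~\cite{bansal} present gradient descent as an amortized analysis. In their treatment of regret, the potential is a multiple of the squared distance, and each step leaves a remainder that is summed afterwards. Our potential is a shifted version of theirs, and folding a remainder into a potential is a standard device. Our contribution is to use one elementary inequality for $\sqrt{t+1}-\sqrt t$ both to bound the stale reads and to absorb their cost, with a potential that stores no history.

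\section{Problem Formulation}

There are $m$ parties and $n$ training samples. Party $j$ holds the features $\xi_i^j$ of sample $i$ and the block $x^j$ of the parameter vector $x=(x^1,\ldots,x^m)$. In FDML, the regularized loss of sample $i$, with label $y_i$, is
\[
f_i(x)=\ell\bigg(\sigma\Big(\sum_{j=1}^m\alpha^j(x^j,\xi_i^j)\Big),y_i\bigg)
+\lambda\sum_{j=1}^m z^j(x^j).
\]
Here $\alpha^j$ is a local model, $\sigma$ combines the local predictions, $\ell$ is a loss and $z^j$ is a regularizer. This particular form plays no role below. We use only that the family $f_1,\ldots,f_n$ is finite, so mini-batches are covered as well.

The parties follow a common, arbitrary sample order $i(1),i(2),\ldots$, and we put
\[
F_t:=f_{i(t)},\qquad F:=\frac1T\sum_{t=1}^T F_t .
\]
All norms are Euclidean, and $\nabla^j$ denotes the gradient with respect to block $j$.

\section{Asynchronous SGD for FDML}

In its iteration $t$, party $j$ works with the \emph{view}
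\[
\tilde x_t(j):=\big(x^1_{t-\tau_t^j(1)},\ldots,x^m_{t-\tau_t^j(m)}\big).
\]
Each subscript is the index of an iterate of the run, which starts at $x_1$. The lag $\tau_t^j(k)$ is negative when the value read from party $k$ comes from a later iteration. A party's own block is current, so $\tau_t^j(j)=0$. The staleness is \emph{bounded by $\tau$} if $|\tau_t^j(k)|\le\tau$ for all $t,j,k$.

With learning rate $\eta_t$, the FDML update of \cite{hu} is
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\eta_t g_t,\qquad g_t^j:=\nabla^jF_t\big(\tilde x_t(j)\big).
\end{equation}
In the synchronous case $\tau=0$ we have $g_t=\nabla F_t(x_t)$. In general, the $m$ blocks of $g_t$ are evaluated at $m$ different points.

\section{Convergence Analysis}

Let $x_*$ be a minimizer of $F$. The quantity to be bounded is the regret
\[
R:=\frac1T\sum_{t=1}^T r_t,\qquad r_t:=F_t(x_t)-F_t(x_*).
\]
We write $D_t:=\frac12\|x_t-x_*\|^2$. The hypotheses are those of \cite{hu}, with $L$ standing for the largest of its blockwise Lipschitz constants.

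\begin{assumption}\label{as}
There are constants $L$ and $D$ such that, for every $t$:
\begin{enumerate}
\item $F_t$ is differentiable, and for all $j,x,y$,
\[
\|\nabla^jF_t(x)-\nabla^jF_t(y)\|\le L\|x-y\|;
\]
\item $F_t$ is convex;
\item $\|x_t-x_*\|\le D$.
\end{enumerate}
\end{assumption}

By the third condition every iterate is within $2D$ of $x_1$, so every view lies in the ball of radius $2\sqrt m\,D$ about $x_1$. Finitely many Lipschitz gradients are uniformly bounded on this ball. Hence there is a constant $G$, independent of $T$, with
\begin{equation}\label{eq:G}
\|g_t^j\|\le G\qquad\text{for all } t,j.
\end{equation}
A gradient bound on the whole space, as stated in \cite{hu}, is not needed.

\begin{proposition}\label{prop}
Suppose that Assumption~\ref{as} holds, the staleness is bounded by $\tau$, and $\eta_t=\eta/\sqrt t$ with $\eta>0$. Put
\[
B:=3m\tau LGD+\tfrac12mG^2,\qquad K:=\tfrac12D^2+3\eta^2B .
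\]
Then, for every $T\ge1$, the updates \eqref{eq:update} satisfy
\[
R\le\frac{K\sqrt{T+1}}{\eta T}=O\Big(\frac1{\sqrt T}\Big).
\]
\end{proposition}

{\bf Proof.} The complete argument is in the Appendix.

\section{Conclusions}

We have reproved the $O(1/\sqrt T)$ regret bound for FDML by telescoping the inequality $\eta r_t\le\Phi_{t+1}-\Phi_t$. Asynchrony affects only the constant $K$ in the potential, and this constant grows linearly in the number of parties and in the staleness. As in \cite{hu}, boundedness of the iterates is a hypothesis, and nonconvex losses are outside the scope of the result.

\section{Appendix}

{\bf Proof of Proposition~\ref{prop}.}
Since $\sqrt{t+1}+\sqrt t\le3\sqrt t$ for $t\ge1$,
\begin{equation}\label{eq:clock}
\eta_t\le3\eta\big(\sqrt{t+1}-\sqrt t\big).
\end{equation}
By \eqref{eq:G}, a block moves by at most $G\eta_t$ in iteration $t$. Thus, for any $s,t\ge1$ in either order,
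\begin{equation}\label{eq:speed}
\|x_s^k-x_t^k\|\le3\eta G\,\big|\sqrt s-\sqrt t\big|\le3G\,|s-t|\,\eta_t ,
\end{equation}
where the last step uses $|\sqrt s-\sqrt t|=|s-t|/(\sqrt s+\sqrt t)$. Every view $\tilde x_t(j)$ is therefore within $3\sqrt m\,\tau G\eta_t$ of $x_t$. The Lipschitz condition, applied to each of the $m$ blocks, gives
\[
\|g_t-\nabla F_t(x_t)\|\le3m\tau LG\,\eta_t .
\]

Expand the square in $D_{t+1}$. Then use this bound together with $\|x_t-x_*\|\le D$ and $\|g_t\|^2\le mG^2$, and finally convexity:
\begin{align}
D_{t+1}&=D_t-\eta_t\langle g_t,x_t-x_*\rangle+\tfrac12\eta_t^2\|g_t\|^2\nonumber\\
&\le D_t-\eta_t\langle\nabla F_t(x_t),x_t-x_*\rangle+B\eta_t^2\nonumber\\
&\le D_t-\eta_t r_t+B\eta_t^2.\label{eq:step}
\end{align}

Let $\Phi_t:=\sqrt t\,(K-D_t)$. Multiply \eqref{eq:step} by $\sqrt t$, and apply \eqref{eq:clock} and $3\eta^2B\le K-D_{t+1}$:
\begin{align*}
\eta r_t&\le\sqrt t\,(D_t-D_{t+1})+\eta B\eta_t\\
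&\le\sqrt t\,(D_t-D_{t+1})+(K-D_{t+1})\big(\sqrt{t+1}-\sqrt t\big)\\
&=\Phi_{t+1}-\Phi_t .
\end{align*}
As $\Phi_1\ge0$, summing gives $\eta TR\le\Phi_{T+1}\le K\sqrt{T+1}$.
\hfill$\blacksquare$

\medskip
{\bf Remark on constants.}
The factor $3$ was chosen for readability. The same steps with shifted square roots also recover the explicit estimate at the end of the proof in \cite{hu}, which reads
\begin{align*}
R\le{}&\frac1{\sqrt T}\Big(\frac{D^2}{\eta}+\eta mG^2+2m^{3/2}\eta\tau LGD\Big)\\
&+\frac{m^{3/2}\eta\tau(\tau+1)LGD}{2T}.
\end{align*}
Indeed, concavity of the square root gives
\[
\eta_t\le2\eta\big(\sqrt{t+1/2}-\sqrt{t-1/2}\big),
\]
and $\sqrt{s-1/2}+\sqrt{t-1/2}\ge\sqrt{s+t-1}\ge\sqrt t$. So the final bound in \eqref{eq:speed} improves to $2G|s-t|\eta_t$. A view has at most $m-1$ stale blocks, and hence \eqref{eq:step} holds with
\[
B':=2\sqrt{m(m-1)}\,\tau LGD+\tfrac12mG^2
\]
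in place of $B$. Put $K':=\frac12D^2+2\eta^2B'$. From $\eta_t\le2\eta(\sqrt t-\sqrt{t-1})$ and $2\eta^2B'\le K'-D_t$ we get
\[
\eta r_t\le\sqrt t\,(K'-D_{t+1})-\sqrt{t-1}\,(K'-D_t),
\]
which telescopes to
\[
R\le\frac1{\sqrt T}\Big(\frac{D^2}{2\eta}+\eta mG^2+4\sqrt{m(m-1)}\,\eta\tau LGD\Big).
\]
Because $2\sqrt{m-1}\le m$, this is at most the estimate of \cite{hu}, term by term, for all values of the parameters.

\end{document}
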